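# Aperiodic Minima and Uncomputable Hessian Rank in Linear Locally Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally connected network is a convolutional network whose weights have been untied. We ask what its minima, and the Hessian at those minima, look like when the task is itself a convolution. With one linear hidden layer and $2\times2$ filters, the minima can reproduce the tilings of any set of Wang tiles. As a result, some convolution is fitted exactly at every image size, with bounded weights, while each periodic scheme of weight sharing leaves a positive loss per pixel. Whether a given number of channels suffices is undecidable. For rational targets that can be fitted, the least Hessian rank per pixel at a minimum converges as the image grows. Up to adding a rational number, its possible limits are exactly the lower semicomputable reals.

## 1. Introduction

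Suppose that the inputs are white noise and the labels are a fixed convolution of them. Every pixel then poses the same problem. Should the best locally connected network (LCN) solve it in the same way at every pixel? And how many effective parameters does it spend on each?

Singh, Hofmann and Schölkopf (2023) measure effective parameters by the Hessian rank, and use it to separate locality from weight sharing. Their LCN has non-overlapping filters, so it is a superposition of small fully-connected networks. Their rank bounds are the number of patches times an explicit integer.

One might expect overlapping filters to change only this integer. We show that, at the minima of an LCN with two local layers, no such formula exists. Neighbouring hidden sites must divide the work between them, and the resulting constraints can encode any tiling problem.

## 2. Related Work

**Hessian rank.** Singh et al. (2021, 2023) bound the rank for linear fully-connected and convolutional networks (CNNs) in terms of the architecture. We use their notion of effective parameters and their comparison of tied and untied weights.

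**Weight sharing on symmetric tasks.** Nordenfors, Ohlsson and Flinth (2023) show that an equivariant stationary point can be stable with tied weights and unstable with untied ones. This is the closest work on our first question. It studies the neighbourhood of the tied weights, whereas we classify global minima and exclude every period. Periodic sharing is the architecture of Le et al. (2010). Kohn et al. (2021) describe what single-channel linear CNNs can represent.

**Hardness and tilings.** Le, Riccietti and Gribonval (2021) prove that two-factor matrix approximation with arbitrary prescribed supports is NP-hard, and that its infimum need not be attained. Our supports are ordinary square filters and our target is translation invariant. Tilings have been used to obtain aperiodicity or undecidability for lattice energies (Radin, 1985; Cubitt et al., 2015) and tensor networks (Scarpa et al., 2020). There the local interaction can be designed freely. Here only the labels of a least-squares problem can be chosen. Our classification of rank densities is modelled on, and uses, Hochman and Meyerovitch (2010).

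**Borrowed tools.** The link between factorizations, Riccati equations and invariant subspaces is classical in one variable (Bart et al., 1980). We combine it with the two-dimensional state space of Roesser (1975). The expressive power of invariant subspaces is known from quiver Grassmannians (Reineke, 2013). Taking limits of row spaces is a standard device in the study of border rank.

**Our contributions:**

1. We realize any tiling system as the minima of a linear LCN, and compute the Hessian rank at all of them up to boundary terms (Theorem 5).
2. We determine, modulo rationals, the possible Hessian ranks per pixel (Theorem 6).
3. We show that all periodic weight sharing can be strictly suboptimal, and that sufficiency of a width is undecidable (Corollaries 7 and 8). These lower bounds allow arbitrarily large weights.

## 3. Setup and Background

**Notation.** Sites are points $z\in\mathbb Z^2$, ordered coordinatewise. Put $\Lambda_N=\{1,\dots,N\}^2$ and $W=\{0,\dots,k-1\}^2$. The shifts are $(S_ix)_z=x_{z-e_i}$. An operator is *pointwise* if it applies a possibly different matrix at each site.

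A statement holds *in the bulk* if it holds on $\Lambda_N$ outside a boundary strip of width $O(1)$. Implied constants depend on the target and the architecture, but not on $N$ or the weights.

**Setting.** An LCN with $m$ hidden channels and $k\times k$ filters computes $y=BAx$, where
$$
h_z=\sum_{s\in W}A_{z,s}x_{z-s}\quad(z\in\Lambda_N-W),\qquad
y_z=\sum_{s\in W}B_{z,s}h_{z-s}\quad(z\in\Lambda_N).
$$
The stride is one and there is no padding. The weights are *$q$-periodic* if they depend on $z$ only modulo $q\mathbb Z^2$. A CNN is the case $q=1$.

The target is a convolution $T=\sum_{u\in W+W}T_uS_1^{u_1}S_2^{u_2}$. For white inputs the squared loss is
$$
\mathcal L_N=\frac12\sum_{z\in\Lambda_N}\sum_{u\in W+W}\Big\|\sum_{s+s'=u}B_{z,s}A_{z-s,s'}-T_u\Big\|_F^2 .
$$
An *exact fit* is a zero of $\mathcal L_N$. On $\mathbb Z^2$ it means $BA=T$. The *gauge* transformations $(A,B)\mapsto(gA,Bg^{-1})$, with $g$ pointwise and invertible, preserve the loss.

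**Hessian.** At an exact fit the functional part of $H_{\rm L}=H_{\rm O}+H_{\rm F}$ vanishes, so
$$
\ker H_{\rm L}=\{(\dot A,\dot B):\dot BA+B\dot A=0\}.\tag{1}
$$
Any positive definite input covariance gives the same exact fits and the same kernel.

### 3.1 Background

A *Wang tile set* $\Theta$ is a finite set of unit squares with coloured sides. A tiling places one at each site, without rotation, so that touching sides agree. We allow some tiles to be *marked*.

A real number is *lower semicomputable* if it is the supremum of a computable sequence of rationals. It is *upper semicomputable* if its negative is lower semicomputable. We use three results.

* **Berger (1966).** It is undecidable whether $\Theta$ tiles the plane, or equivalently every finite square.
* **Jeandel and Rao (2021).** Some set of 11 tiles admits tilings of the plane but no periodic one.
* **Hochman and Meyerovitch (2010, Theorem 4.1).** For each upper semicomputable $h\in[0,1]$, there is a marked tile set such that the limiting frequency of marked tiles along $\Lambda_n$ exists in every tiling of the plane, and its supremum over tilings is $h$. If $h$ is computable, the frequency can be made equal to $h$ in every tiling.

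The last result is stated there for a symbol in a shift of finite type. Recoding by overlapping blocks gives this form.

## 4. An Invariant-Subspace Framework for LCN Hessians

**Warmup.** In one dimension, take $T=1+2\cos\theta\,S+S^2$ with $0<\theta<\pi$. It has no real root, so no single-channel CNN with $k=2$ computes it. Put $s_z=\sin(z\theta+\varphi)$, choosing $\varphi$ so that no $s_z$ vanishes. Then
$$
h_z=x_z+\frac{s_{z+1}}{s_z}x_{z-1},\qquad y_z=h_z+\frac{s_{z-1}}{s_z}h_{z-1}
$$
is an exact fit. This is the familiar LU recurrence. Each weight is the slope of a line that a fixed matrix carries from one site to the next. We now generalize this picture.

### 4.1 A target for every pair of matrices

Fix $k\ge2$, a real vector space $P$, maps $\Gamma_1,\Gamma_2\in\operatorname{End}(P)$, and a splitting $P=P^+\oplus P^-$ with $\dim P^+=r$. An *invariant field* is a family of $r$-dimensional subspaces $L_z\subset P$ with
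$$
\Gamma_iL_z\subset L_{z+e_i}\qquad(i=1,2).
$$

Let the hidden space $\mathbb R^m=P_1\oplus P_2$ consist of two copies of $P$. Write $\Pi_i$ and $\Pi_i^\pm$ for the projections onto $P_i$ and $P_i^\pm$. Set
$$
\Gamma(x_1,x_2)=(\Gamma_1x_1,\;x_1+\Gamma_2x_2),\qquad Z=S_1\Pi_1+S_2\Pi_2 .
$$
All block matrices below refer to the decomposition $(P_1^+\oplus P_2^+)\oplus(P_1^-\oplus P_2^-)$. The operator $Z$ preserves both summands, and we use the same letter for its restrictions. Define $a,b,c,d$ and $M$ by
$$
\Gamma=\begin{pmatrix}a&b\\c&d\end{pmatrix},\qquad
M=\begin{pmatrix}I+aZ&b\\ZcZ&I+Zd\end{pmatrix}.
$$
Put $E_0=F_0=I$ and, for $i=1,2$,
$$
E_i=S_i^{k-1}(I-\Pi_i^+)+S_i^{k-2}\Pi_i^+,\qquad
F_i=S_i^{k-1}(I-\Pi_i^-)+S_i^{k-2}\Pi_i^- .
$$
Our target has three groups of $m$ input channels and three groups of $m$ output channels:
$$
T=(F_jME_l)_{j,l=0,1,2}.\tag{2}
$$
The shifted copies of $M$ push any factorization against the edge of the filter window, which forces most weights to vanish.

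**Proposition 1.** *The convolution (2) is supported in $W+W$. Its exact fits on $\mathbb Z^2$, modulo gauge, correspond bijectively and translation-equivariantly to the invariant fields with every $L_z$ complementary to $P^-$. In a suitable gauge, the weights at a site are a fixed function of the nearby subspaces. Every exact fit on $\Lambda_N$ has this form in the bulk.*

A loss can have infimum zero without having a zero. The next result controls sequences whose weights diverge.

**Proposition 2.** *If $\mathcal L_N\to0$ along a sequence of weights, with $N$ fixed, then an invariant field exists in the bulk. If the weights are $q$-periodic, the field can be taken $q$-periodic.*

Both are proved in Appendix A.

### 4.2 LCN Hessian structure

A *deformation* of an invariant field is a family $\phi_z\in\operatorname{Hom}(L_z,P/L_z)$ with $\phi_{z+e_i}\Gamma_i=\Gamma_i\phi_z$. These are the linearized invariance conditions.

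**Proposition 3.** *At an exact fit of (2), every vector of $\ker H_{\rm L}$ is, in the bulk, the sum of an infinitesimal gauge transformation and the weight change induced by a deformation. Conversely, pairs consisting of an infinitesimal gauge transformation and a deformation, both supported in the bulk, inject into $\ker H_{\rm L}$.*

The proof is in Appendix B.

## 5. Key Results on the LCN Hessian Rank

A *block tiling* is one of the nine grids of $3\times3$ blocks in $\mathbb Z^2$, together with a Wang tiling that has one tile per block. Let $D$ be the number of tiles plus the number of marked tiles. Adding an unusable tile if necessary, we assume $D\ge2$.

**Lemma 4.** *From $\Theta$ one can compute rational $\Gamma_1,\Gamma_2$ on $P=\mathbb R^{18D}$ whose invariant fields of dimension $r=D+1$ correspond bijectively and translation-equivariantly to block tilings. The subspaces that occur belong to an explicit finite list of rational subspaces. A deformation consists of one free scalar for each marked tile, acting only on that tile's block. The same descriptions hold in the bulk of a finite square.*

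We choose a rational $P^-$ complementary to every subspace on the list, and form the target (2).

> **Theorem 5.** For every $k\ge2$ and every marked tile set $\Theta$, one can compute a rational convolution $T$ with the following properties for LCNs with $m=36D$ hidden channels.
>
> 1. The exact fits on $\mathbb Z^2$, modulo gauge, correspond bijectively and translation-equivariantly to block tilings. They have representatives with all weights in one finite set.
> 2. If $\inf\mathcal L_N=0$, then $\Theta$ tiles a square of side $N/3-O(1)$. If $q$-periodic weights can make $\mathcal L_q$ arbitrarily small, then $\Theta$ has a periodic tiling.
> 3. Every exact fit on $\Lambda_N$ carries a block tiling in the bulk. If this tiling has $\mu$ marked tiles, then
> $$\operatorname{rk}H_{\rm L}=(6k^2-1)m^2N^2-\mu+O(N).$$

Now take any rational target, with any numbers of channels, and any width for which exact fits exist at all sizes. Let $r_N$ be the least Hessian rank at an exact fit on $\Lambda_N$. For $k=1$ the sites decouple, and $r_N/N^2$ is a constant integer. The smallest overlap changes this completely.

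> **Theorem 6.** Fix $k\ge2$. The limit $\rho=\lim_N r_N/N^2$ exists and is lower semicomputable. Conversely, every lower semicomputable real differs by a rational number from the $\rho$ of some rational target and width.
>
> Moreover, for every computable $h\in[0,1]$ there are a rational target and a width $m$ such that, uniformly over all global minima,
> $$\operatorname{rk}H_{\rm L}=\big((6k^2-1)m^2-h/9+o(1)\big)N^2 .$$

For example, the number of effective parameters per pixel can be an integer minus $\pi/36$ at every global minimum. Its least value can be a rational number plus Chaitin's halting probability. In that case no algorithm approximates it to arbitrary prescribed accuracy. The proofs for this section are in Appendix C.

## 6. Locality without Weight Sharing

> **Corollary 7.** There is a rational $3\times3$ convolution that an LCN with $2\times2$ filters and 396 hidden channels fits exactly at every image size, with weights bounded independently of the size. For every $q\ge1$ there is $\varepsilon_q>0$ such that all $q$-periodic weights of this architecture satisfy $\mathcal L_N\ge\varepsilon_qN^2$ for $N\ge q$.

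*Proof.* Apply Theorem 5 to the Jeandel–Rao tiles, with none marked. Part 1 gives the exact fits. By part 2, $\mathcal L_q$ has a positive infimum over $q$-periodic weights. The square $\Lambda_N$ contains $\lfloor N/q\rfloor^2$ disjoint translates of $\Lambda_q$, and each contributes at least this much. ∎

> **Corollary 8.** Fix $k\ge2$. No algorithm, given a rational convolution and a width $m$, distinguishes the case in which exact fits exist for all $N$ from the case $\liminf_N N^{-2}\inf\mathcal L_N>0$.

*Proof.* If $\Theta$ tiles the plane, Theorem 5 gives the first case. Otherwise it gives $\inf\mathcal L_n>0$ for some $n$, and $\inf\mathcal L_N\ge\lfloor N/n\rfloor^2\inf\mathcal L_n$. Now apply Berger's theorem. ∎

For a CNN, exact fitting is one finite system of polynomial equations, so it is decidable (Tarski, 1951). The undecidability comes from untying the weights.

## 7. Conclusion

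A translation-invariant task does not guarantee that weight sharing is harmless, even for a linear network and even if we may choose the period. With overlapping filters, the Hessian rank at a minimum can count tiles, and its density can be uncomputable.

Our targets are specially constructed, the width is matched to them, and the construction uses two spatial dimensions. Three questions remain: (a) Is exact fitting decidable for one-dimensional signals? (b) Can all periodic weights be suboptimal on an open set of targets? (c) How fast can the gaps $\varepsilon_q$ decay?

## References

* H. Bart, I. Gohberg, M. Kaashoek, P. Van Dooren. Factorizations of transfer functions. *SIAM J. Control Optim.*, 1980.
* R. Berger. The undecidability of the domino problem. *Mem. AMS* 66, 1966.
* T. Cubitt, D. Pérez-García, M. Wolf. Undecidability of the spectral gap. *Nature*, 2015.
* M. Hochman, T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Ann. of Math.*, 2010. Numbering as in arXiv:math/0703206.
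* E. Jeandel, M. Rao. An aperiodic set of 11 Wang tiles. *Advances in Combinatorics*, 2021.
* K. Kohn, T. Merkh, G. Montúfar, M. Trager. Geometry of linear convolutional networks. arXiv:2108.01538, 2021.
* Q. V. Le et al. Tiled convolutional neural networks. *NIPS*, 2010.
* Q.-T. Le, E. Riccietti, R. Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. arXiv:2112.00386, 2021.
* O. Nordenfors, F. Ohlsson, A. Flinth. Optimization dynamics of equivariant and augmented neural networks. arXiv:2303.13458, 2023.
* C. Radin. Tiling, periodicity, and crystals. *J. Math. Phys.*, 1985.
* M. Reineke. Every projective variety is a quiver Grassmannian. *Algebr. Represent. Theory*, 2013.
* R. Roesser. A discrete state-space model for linear image processing. *IEEE Trans. Automat. Control*, 1975.
* G. Scarpa et al. Projected entangled pair states: fundamental analytical and numerical limitations. *Phys. Rev. Lett.*, 2020.
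* S. P. Singh, G. Bachmann, T. Hofmann. Analytic insights into structure and rank of neural network Hessian maps. *NeurIPS*, 2021.
* S. P. Singh, T. Hofmann, B. Schölkopf. The Hessian perspective into the nature of convolutional neural networks. *ICML*, 2023.
* A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. 1951.

## Appendix A. Tools

We regard local operators as polynomials in $S_1,S_2$ with pointwise coefficients. Write $A^{(l)}$ for the part of $A$ that reads input group $l$, and $B^{(j)}$ for the part of $B$ that writes output group $j$.

### A.1 Exact fits: proof of Proposition 1

**From fields to weights.** Let $X=X^1\oplus X^2$ be pointwise, with $X^i_z:P^+\to P^-$. Put
$$
A(X)=\begin{pmatrix}I+(a+bX)Z&0\\-XZ&I\end{pmatrix},\qquad
B(X)=\begin{pmatrix}I&b\\XZ&I+Zd\end{pmatrix}.
$$
The shift $S_i$ occurs with degree at most one. It occurs only in the $P_i^+$ columns of $A(X)$ and the $P_i^-$ rows of $B(X)$. Hence
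$$
A^{(l)}=A(X)E_l,\qquad B^{(j)}=F_jB(X)\tag{3}
$$
are supported in $W$. So are $F_j\binom0Z$ and $(Z\;\;0)E_l$. Since $M=B(0)A(0)+\binom0Z c\,(Z\;\;0)$, the target is supported in $W+W$.

The product $B(X)A(X)$ agrees with $M$ except possibly in its lower left block, which is $[XZ(a+bX)-ZdX]Z$. Thus (3) is an exact fit if and only if
$$
Z(c+dX)=XZ(a+bX).\tag{4}
$$
This says that $Z\Gamma$ preserves the graph of $X$. In terms of the graphs $L^i_z\subset P$ of $X^i_z$, it reads
$$
\Gamma_1L^1_z\subset L^1_{z+e_1},\qquad L^1_z\subset L^2_{z+e_2},\qquad \Gamma_2L^2_z\subset L^2_{z+e_2}.
$$
The middle condition means $X^2_{z+e_2}=X^1_z$. The other two then say that $L_z=L^1_z$ is an invariant field. The graphs are exactly the subspaces complementary to $P^-$.

**From weights to fields.** Take any exact fit. The constant coefficients of $B^{(0)}$ and $A^{(0)}$ multiply to $\left(\begin{smallmatrix}I&b\\0&I\end{smallmatrix}\right)$, so both are invertible. There is a unique gauge in which the constant coefficient of $A^{(0)}$ is $I$.

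We have $B^{(0)}(A^{(l)}-A^{(0)}E_l)=0$. Induction on the degree of the coefficients gives $A^{(l)}=A^{(0)}E_l$. Likewise $B^{(j)}=F_jB^{(0)}$.

These operators are supported in $W$. So $S_i$ occurs in $A^{(0)}$ only in the $P_i^+$ columns, and in $B^{(0)}$ only in the $P_i^-$ rows, with degree at most one in both cases. Therefore
$$
A^{(0)}=\begin{pmatrix}I+\alpha Z&0\\-XZ&I\end{pmatrix},\qquad
B^{(0)}=\begin{pmatrix}I&b\\ZY&I+Z\delta\end{pmatrix}
$$
for some pointwise $\alpha,\delta,X,Y$.

The diagonal blocks of $B^{(0)}A^{(0)}=M$ give $\alpha=a+bX$ and $\delta=d$. The degree-one part of the lower left block gives $ZY=XZ$. Its $(i,j)$ component is $S_iY_{ij}=X_{ij}S_j$, so $X_{ij}=0$ for $i\ne j$. The fit therefore has the form (3), and $X$ is uniquely determined.

Each conclusion at a site used only equations within bounded distance of that site. The argument thus also applies in the bulk of $\Lambda_N$. ∎

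### A.2 Approximate fits: proof of Proposition 2

Restrict the rows and columns of all operators to $\Lambda_N$. The $(z,w)$ block of each operator vanishes unless $w\le z$, and $\Lambda_N$ contains every site lying between two of its sites. Restriction therefore respects products. The restricted $M$ is invertible, because its diagonal blocks are.

Along the sequence, $M_n:=B^{(0)}A^{(0)}\to M$. For large $n$ both factors are invertible, and so are their diagonal blocks. We have
$$
A^{(i)}=A^{(0)}E_{i,n},\qquad B^{(i)}=F_{i,n}B^{(0)},\qquad A^{(0)}M_n^{-1}B^{(0)}=I,\tag{5}
$$
where $E_{i,n}=M_n^{-1}B^{(0)}A^{(i)}\to E_i$ and $F_{i,n}=B^{(i)}A^{(0)}M_n^{-1}\to F_i$.

**Step 1: limiting subspaces.** For $z$ in the bulk, define:

* $R_z$, the row space of block row $z$ of $A^{(0)}$;
* $C_z$, the column space of block column $z$ of $B^{(0)}$;
* $R_z^i$, obtained from $R_z$ by zeroing all entries off the line $z+\mathbb Ze_i$.

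Each has dimension $m$. Pass to a subsequence along which they all converge in their Grassmannians, and use the same names for the limits.

By (5), if $u\in R_z$, then $u$, $uE_1$ and $uE_2$ are supported in $z-W$. If $v\in C_z$, then $v$, $F_1v$ and $F_2v$ are supported in $z+W$. Hence
$$
u=(u^++u'Z,\;u^-),\qquad v=\binom{v^+}{v^-+Zv'},
$$
where $u^\pm,u',v^\pm,v'$ are located at the site $z$. By triangularity, the entries of $uE_{i,n}$ on the line $z+\mathbb Ze_i$ involve only the entries of $u$ on that line. So the elements of $R_z^i$ have the same form, with $u'=u'\Pi_i$.

**Step 2: orthogonality.** By (5), $R_zM^{-1}C_w=0$ for $z\neq w$. Also $R^i_{w+e_i}M^{-1}C_w=0$. Indeed, before the limit, the pairing of $R_{w+e_i}$ with $C_w$ involves only the sites $w$ and $w+e_i$.

Set
$$
\tilde u=(u'-u^+a,\;u^--u^+b),\qquad \tilde v=\binom{v^+-bv^-}{v'-dv^-}.
$$
Then
$$
u=(u^+,0)M+\tilde u\operatorname{diag}(Z,I),\qquad v=M\binom0{v^-}+\operatorname{diag}(I,Z)\tilde v .
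$$
Expanding $uM^{-1}v$ gives four terms. Three are $u^+bv^-$, $u^+\tilde v^+$ and $\tilde u^-v^-$. They are pointwise, so they vanish when $u$ and $v$ belong to different sites.

For the fourth, the identity $\operatorname{diag}(Z,I)M=(I+Z\Gamma)\operatorname{diag}(Z,I)$ gives
$$
\tilde u\,(I+Z\Gamma)^{-1}Z\,\tilde v=\tilde u\,(Z-Z\Gamma Z+\cdots)\,\tilde v .
$$
Let tildes also denote the images of our subspaces under $u\mapsto\tilde u$ and $v\mapsto\tilde v$. Reading off the shifts $e_i$, $2e_i$ and $e_1+e_2$, and using $\Pi_1\Gamma\Pi_2=0$, we obtain
$$
\tilde R_{z+e_i}\Pi_i\tilde C_z=0,\qquad \tilde R^i_{z+e_i}\Pi_i\tilde C_z=0,\tag{6}
$$
$$
\tilde R_{z+2e_i}\Pi_i\Gamma\Pi_i\tilde C_z=0,\qquad
\tilde R_{z+e_1+e_2}\Pi_2\Gamma\Pi_1\tilde C_z=0.\tag{7}
$$

**Step 3: dimensions.** The maps $u\mapsto\tilde u$ and $v\mapsto\tilde v$ have kernels of dimensions $2r$ and $m-2r$. Therefore $\dim\tilde R_z\ge m-2r$ and $\dim\tilde C_z\ge2r$.

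The vectors $u$ with $u'=u'\Pi_i$ form a space of dimension $m+r$, which $u\mapsto\tilde u\Pi_i$ maps onto $P^*$. So $\tilde R^i_z\Pi_i$ has codimension at most $r$ in $P^*$. By (6), the space $L^i_z:=\Pi_i\tilde C_z\subset P$ has dimension at most $r$. Since $\tilde C_z\subset L^1_z\oplus L^2_z$, both dimensions equal $r$.

Let $K^i_z\subset P$ be the annihilator of $\tilde R_z\Pi_i$. The space $K_z^1\oplus K_z^2$ is annihilated by $\tilde R_z$, so it has dimension at most $2r$. By (6), $L^i_{z-e_i}\subset K^i_z$. These inclusions must therefore be equalities.

Now (7) becomes $\Gamma_iL^i_z\subset L^i_{z+e_i}$ and $L^1_z=L^2_{z+e_1}$. So $L_z:=L^2_z$ is an invariant field. If the weights are $q$-periodic, then $C_{z+qe_i}$ is the translate of $C_z$, and the field is $q$-periodic. ∎

## Appendix B. LCN Hessian Structure

*Proof of Proposition 3.* By (1), $(\dot A,\dot B)$ lies in the kernel exactly when $(A+\epsilon\dot A,\,B+\epsilon\dot B)$ is an exact fit over $\mathbb R[\epsilon]/(\epsilon^2)$.

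Appendix A.1 only compares coefficients and inverts square matrices whose product is invertible. It is therefore valid over this ring. In the bulk, the perturbed fit is a gauge transform of (3) for a unique solution $X+\epsilon\dot X$ of (4).

The matrices $X^1_z$ are coordinates on the Grassmannian, whose tangent space at $L_z$ is $\operatorname{Hom}(L_z,P/L_z)$. Since (4) expresses invariance, the solutions $\dot X$ of its linearization are exactly the deformations.

Conversely, infinitesimal gauge transformations and deformations supported in the bulk preserve every equation to first order. The constant coefficient of $\dot A^{(0)}$ recovers the gauge part, and the lower left block then recovers $\dot X$. This proves injectivity. ∎

## Appendix C. Omitted Proofs

### C.1 Encoding tiles: proof of Lemma 4

The construction has two parts. One makes each site occupy a definite position in a $3\times3$ block. The other passes a line between the positions of the block.

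**The tile maps.** Give $U=\mathbb R^D$ a basis consisting of a vector $u_\tau$ for each tile and an extra vector $u'_\tau$ for each marked tile. Choose distinct positive integers $\lambda_\tau$ and put
$$
Ju_\tau=\lambda_\tau u_\tau,\qquad Ju'_\tau=\lambda_\tau u'_\tau+u_\tau .
$$
The invariant lines of $J$ are exactly the lines $\mathbb Ru_\tau$.

Represent the colours by pairwise non-parallel rational vectors of $U$. Let $\chi_{\rm N},\chi_{\rm S},\chi_{\rm E},\chi_{\rm W}$ send $u_\tau$ to the colour vector of the indicated side of $\tau$, and send $u'_\tau$ to zero.

To each step $p\to p+e_i$ in $(\mathbb Z/3)^2$, assign a map $\gamma_{i,p}\in\operatorname{End}(U)$ as follows. We write $p$ as $p_1p_2$.

| Steps | Map |
|---|---|
| $00\to10$, $00\to01$, $10\to11$, $11\to21$, $11\to12$, $12\to22$ | $I$ |
| $01\to11$ | $J$ |
| $01\to02$ | $\chi_{\rm W}$ |
| $22\to02$ | $\chi_{\rm E}$ |
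| $10\to20$ | $\chi_{\rm S}$ |
| $22\to20$ | $\chi_{\rm N}$ |
| all others | $0$ |

**The position maps.** Let $Q_0=I$, let $Q_1=\operatorname{diag}(1,\dots,D)$, and let $Q_2$ cyclically permute the $D$ coordinates. The only subspaces invariant under both $Q_1$ and $Q_2$ are $0$ and $\mathbb R^D$. With $p_1,p_2\in\{0,1,2\}$ and $(f_0,f_1,f_2)=(0,1,5)$, put
$$
G_p=(D+1)^{2(p_2+1)f_{p_1}}Q_{p_1}.
$$
The eigenvalues of $G_p^{-1}G_{p+e_1}$ have moduli in $(D+1)^{2j_p}[1/D,\,D]$, where $j_p$ runs through the nine distinct integers $1,2,3,4,8,12,-5,-10,-15$. So these nine matrices have pairwise disjoint spectra.

**The pair $\Gamma_1,\Gamma_2$.** Let $P=\bigoplus_p(V_p\oplus U_p)$, where all summands are copies of $\mathbb R^D$, and let $V=\bigoplus_pV_p$. The map $\Gamma_i$ sends summand $p$ to summand $p+e_i$ by
$$
\Gamma_1(v,u)=(v+u,\;\gamma_{1,p}u),\qquad \Gamma_2(v,u)=(G_pv,\;\gamma_{2,p}u).
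$$
Both maps restrict to automorphisms of $V$. On $V$, the map $\Omega_j=\Gamma_2^{-1}\Gamma_1^{-j}\Gamma_2\Gamma_1^j$ acts on each $V_p$ as $G_p^{-1}G_{p+je_1}$.

Any three consecutive vertical steps include a zero map. Hence $\Gamma_2^3$ and $\Gamma_2^3\Gamma_1$ map $P$ into $V$. On summand $p$, the first gives an invertible image of $v$ in $V_p$. The second gives an invertible image of $v+u$ in $V_{p+e_1}$. They therefore have no common kernel, and
$$
\Gamma_2^3x\in V_p\ \text{ and }\ \Gamma_2^3\Gamma_1x\in V_{p+e_1}\quad\Longrightarrow\quad x\in V_p\oplus U_p.\tag{8}
$$

**Step 1: a grid of blocks is forced.** Let $L$ be an invariant field of dimension $D+1$, and put $K_z=L_z\cap V$. Since $\Gamma_iK_z\subset K_{z+e_i}$, the dimension of $K_z$ is nondecreasing in both coordinates. It lies between $0$ and $D+1$. Among any $D+3$ consecutive sites spaced by $(3,3)$, two consecutive ones therefore have equal dimension. The dimension is then constant on the square $w+\{0,1,2,3\}^2$ between them.

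On this square the inclusions are equalities, so $K_w$ is invariant under $\Omega_1$ and $\Omega_2$. The disjoint spectra give $K_w=\bigoplus_p(K_w\cap V_p)$. Each summand $K$ satisfies $Q_0K=Q_1K=Q_2K$, so it is $0$ or $V_p$.

Since $2D>D+1$, at most one summand is nonzero. If $K_w=0$, then both $\Gamma_2^3$ and $\Gamma_2^3\Gamma_1$ kill $L_w$, which is impossible. Thus $K_w=V_p$ for exactly one $p$.

Every site has such a $w$ above it and another below it, both at bounded distance. By monotonicity, $\dim K_z=D$ everywhere. The preceding argument now applies at every site. It gives $K_z=V_{p(z)}$, with $p(z+e_i)=p(z)+e_i$. This is the grid of blocks.

**Step 2: a tiling is forced.** By (8), $L_z=V_{p(z)}\oplus\ell_z$ for a line $\ell_z\subset U_{p(z)}$. For subspaces of this form, invariance is equivalent to
$$
\gamma_{i,p(z)}\ell_z\subset\ell_{z+e_i}.
$$
The identity steps make the lines equal at the seven positions of a block other than $02$ and $20$. The step carrying $J$ makes this common line $\mathbb Ru_\tau$ for some tile $\tau$.

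The line at $02$ must contain the west colour of this tile and the east colour of its left neighbour. The line at $20$ must contain the south colour of this tile and the north colour of its lower neighbour. Such lines exist exactly when the colours match, and they are then unique. There are no other conditions.

This gives the bijection. The finite list consists of the spaces $V_p\oplus\ell$, with $\ell\subset U_p$ a tile line or a colour line.

**Step 3: deformations.** Let $\phi$ be a deformation, and write $p=p(z)$. Since $V_p=\Gamma_2^3V_p$, we have
$$
\phi_z(V_p)=\Gamma_2^3\,\phi_{z-3e_2}(V_p)\subset V/V_p .
$$
The maps $\Gamma_i$ act invertibly between the spaces $V_{p(z)}$, and also between the quotients $V/V_{p(z)}$. So $\phi_z|_{V_p}$ intertwines the actions of $\Omega_1$ on $V_p$ and on $V/V_p$. Their spectra are disjoint, which forces $\phi_z|_{V_p}=0$.

Let $x\in P$ represent any value of $\phi_z$. The maps $\Gamma_2^3$ and $\Gamma_2^3\Gamma_1$ send $L_z$ into $V_p$ and $V_{p+e_1}$, on which the deformation vanishes. So $x$ satisfies the hypothesis of (8). Hence $\phi_z$ reduces to a map $\ell_z\to U/\ell_z$.

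The identity steps make these maps equal at the seven tile positions. The step carrying $J$ requires $(J-\lambda_\tau)\phi(u_\tau)=0$ in $U/\mathbb Ru_\tau$. Thus $\phi(u_\tau)=0$ if $\tau$ is unmarked, and $\phi(u_\tau)$ is any multiple of $u'_\tau$ if $\tau$ is marked.

The colour maps kill $u'_\tau$. So $\phi$ vanishes at the positions $02$ and $20$, and the scalars of different blocks are independent.

All three steps use only sites within bounded distance, so they also hold in the bulk. ∎

### C.2 Proof of Theorem 5

A rational complement $P^-$ to all subspaces on the list exists because the list is finite, and it can be found by enumeration. Take any rational complement $P^+$ of $P^-$. Then $m=2\dim P=36D$.

Part 1 follows from Proposition 1 and Lemma 4. The matrices $X_z$ in (3) take finitely many values.

The first claim of part 2 follows from Proposition 2 and Lemma 4. For the second, let $N$ be a large multiple of $q$. For $q$-periodic weights, $\mathcal L_N=(N/q)^2\mathcal L_q$. Proposition 2 gives a $q$-periodic invariant field in the bulk, which extends periodically to $\mathbb Z^2$. Its block tiling is periodic.

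For part 3, the network has $6k^2m^2N^2+O(N)$ parameters, of which $O(N)$ lie outside the bulk. By Proposition 3 and Lemma 4, the restrictions of kernel vectors to the bulk span at most $m^2N^2+\mu+O(N)$ dimensions. Conversely, the gauge directions and marked tiles in the bulk supply $m^2N^2+\mu-O(N)$ independent kernel vectors. So the nullity is $m^2N^2+\mu+O(N)$, and the rank formula follows. ∎

### C.3 Proof of Theorem 6

**Existence of the limit.** The square $\Lambda_N$ contains $\lfloor N/(n+k-1)\rfloor^2$ translates of $\Lambda_n$ that use disjoint sets of hidden sites. Their residuals depend on disjoint sets of weights, and an exact fit restricts to an exact fit on each. By (1), the Hessian has the same rank as the Jacobian of the residuals. Therefore
$$
r_N\ge\Big\lfloor\frac N{n+k-1}\Big\rfloor^2r_n .
$$
It follows that $\liminf_N r_N/N^2\ge\sup_n r_n/(n+k-1)^2\ge\limsup_N r_N/N^2$. Since $r_N=O(N^2)$, the limit exists, is finite, and equals this supremum.

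The existence of an exact fit with Jacobian rank at most $j$ is a finite system of rational polynomial equations. By Tarski's theorem, $r_n$ is computable. So $\rho$ is lower semicomputable.

**Realization.** Let $\alpha$ be lower semicomputable. Choose a rational $t$ with $h=9(t-\alpha)\in[0,1]$. Then $h$ is upper semicomputable. Take the Hochman–Meyerovitch tile set for $h$, and let $\mu_n$ be the largest number of marked tiles in a tiling of an $n\times n$ square.

Restricting tilings of the plane gives $\liminf\mu_n/n^2\ge h$. For the reverse inequality, take maximizing patterns along a subsequence that attains $\limsup\mu_n/n^2$. Place the origin uniformly at random in each pattern and pass to a weak limit. The result is a translation-invariant measure on tilings of the plane, under which the origin is marked with probability $\limsup\mu_n/n^2$. By invariance and dominated convergence, this probability is the expected frequency of marked tiles, so it is at most $h$.

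Thus $\mu_n/n^2\to h$. Part 3 of Theorem 5 now bounds $r_N$ from below. The exact fits of part 1, taken from tilings with frequency close to $h$, give the matching upper bound. Hence
$$
\rho=(6k^2-1)m^2-h/9=\alpha+(6k^2-1)m^2-t .
$$

Finally, if $h$ is computable, choose the tile set in which every tiling has frequency $h$. The same weak-limit argument shows that the smallest number of marked tiles in an $n\times n$ square is also $(h+o(1))n^2$. Exact fits exist, so they are precisely the global minima. Part 3 of Theorem 5 then gives the stated rank uniformly over them. ∎
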